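# A Short Proof of Asymptotic Normality for Optimal Categorical Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of Wiemann's theorem that the categorical instrumental variable estimator (CIV) is root-$n$ normal with the covariance of its oracle counterpart, and that the conventional covariance estimator is consistent. The proof covers control variables, heteroskedasticity, category sizes that grow at any polynomial rate, and a correct or under-specified number of support points. It rests on two short lemmas. A moment bound shows that all category means are close to their targets. The triangle inequality and a counting argument then show that, with probability approaching one, the fitted instrument depends on the category only through its latent type. What remains is an instrumental variable problem of fixed dimension.

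## 1 Introduction

When an instrument has many categories, an unrestricted first stage fits noise that is correlated with the structural error. Wiemann (2023) addresses this problem by supposing that the categories belong to $K_0$ latent types and allowing the first stage at most $K$ distinct category effects. His main theorem states that, for $K\le K_0$, the resulting CIV estimator has the same normal limit as an oracle that knows the best $K$-valued instrument.

This paper gives a simpler proof of that theorem. The original argument uses seven lemmas. It describes the population solution by dynamic programming, proves mean-square consistency, and matches cluster labels in Hausdorff distance. It then bounds misclassification uniformly over a parameter neighborhood, using a binomial tail bound and an exponential inequality of Bonhomme and Manresa (2015). Finally, it compares the first stage with an infeasible least squares fit and carries the remainders through the estimator and its covariance. The proof given here needs none of these lemmas. Its only limit theorems are the classical law of large numbers and central limit theorem, together with Slutsky's theorem.

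The main difficulty is to rule out that noise splits the categories of one type between two clusters, especially when $K<K_0$ and the cluster centers need not lie near the true types. The key idea is to represent each type by its *worst* observation, the one whose fitted value is farthest from the oracle value. The fitted values of these $K_0$ representatives nearly solve a fixed, finite-dimensional population problem, so they converge. Since they are the worst, all fitted values converge uniformly. But the oracle takes exactly $K$ values and the estimator at most $K$, so there is only one fitted value near each oracle value. No type is split.

Three conditions need to be stated at the outset. The growth rate must be uniform over categories, the first stage error must have mean zero within each category, and the population minimizer that defines the oracle must be unique. Wiemann (2023) uses all three without listing them among the numbered assumptions, and the revision, Wiemann (2026), imposes them explicitly. I impose them too, and show by example that the theorem is false if any one is omitted. Comparisons of proofs refer to the earlier version, as I have not seen the proofs in the revision.

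*Related Literature.* The argument draws on two strands of literature. The first concerns latent groups in panel data. Bonhomme and Manresa (2015) supply the strategy that Wiemann adapts. Closer to the present approach are Vogt and Linton (2017), Mugnier (2022), and Yu, Gu, and Volgushev (2022), who obtain exact classification from uniformly accurate preliminary statistics. Mugnier also deduces oracle inference in this way. I borrow that general plan. These results recover the true groups, whereas the target here may pool several of them. Patton and Weller (2019) allow too few clusters in a testing problem, assuming that the estimated centers converge.

The second strand concerns $K$Means. Deducing consistency from compactness and a unique minimizer follows Pollard (1981). Ben-David, Pál, and Simon (2007) link uniqueness to stability for finitely supported distributions, and Ackerman and Moore (2016) link a quantitative form of uniqueness to robustness under perturbations. That an optimal quantizer assigns points to nearest centers and uses all $K$ of them is classical (Graf and Luschgy, 2000). The moment bound in Lemma 1 is an elementary case of Rosenthal's (1970) inequality. Each of these facts is proved where it is needed. The contribution is the worst-representative and counting argument of Lemma 2, which treats every $K\le K_0$ at once.

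*Outline.* Section 2 describes the first stage and its target. Section 3 states the theorem. Section 4 gives the three examples, and Section 5 concludes. Appendix A contains the complete proof.

*Notation.* An observation consists of an outcome $Y$, a scalar endogenous variable $D$, controls $X\in\mathbb R^J$, and a categorical instrument $Z^{(n)}$ with support $\mathcal Z^{(n)}$. The latent instrument $Z^{(0)}$ has support $\mathcal Z^{(0)}\subset\mathbb R$, whose elements are called types. The structural error is $U$, and $W\equiv(D,X^\top)^\top$. As in Wiemann (2023), the law of $(Y,D,X^\top,Z^{(0)},U)$ is fixed, while its joint law with $Z^{(n)}$ may vary with $n$. For a random vector $\xi$, write $\mathbb E_n\xi\equiv n^{-1}\sum_i\xi_i$ and $\mathbb G_n\xi\equiv\sqrt n(\mathbb E_n\xi-\mathrm E\xi)$. For scalar $\xi$, write $\|\xi\|_n\equiv(\mathbb E_n\xi^2)^{1/2}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

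## 2 The Categorical Instrumental Variable Estimator

This section introduces the class of first stage functions and the population target. The first assumption lets the expected size of the smallest category grow at an arbitrarily slow polynomial rate.

**Assumption 1.** There are $a>0$ and $\lambda\in(0,1]$ such that, for all large $n$,
$$\min_{z\in\mathcal Z^{(n)}} n\Pr(Z^{(n)}=z)\ge an^\lambda .$$

Fix a positive integer $K$ and a compact set $\mathcal M\subset\mathbb R$. The functions of the category, and of the type, that take at most $K$ values are
$$\mathcal C_n\equiv\{m:\mathcal Z^{(n)}\to\mathcal M:\ |m(\mathcal Z^{(n)})|\le K\},\qquad 
\mathcal H\equiv\{h:\mathcal Z^{(0)}\to\mathcal M:\ |h(\mathcal Z^{(0)})|\le K\}.$$
Without controls, the $K$-Conditional-Means ($K$CMeans) estimator is the least squares fit of $D$ over $\mathcal C_n$, and CIV uses this fit as its instrument.

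**Assumption 2.**

(a) $|\mathcal Z^{(0)}|=K_0<\infty$.

(b) For every $n$ there is a map $m_0^{(n)}:\mathcal Z^{(n)}\to\mathcal Z^{(0)}$ with $m_0^{(n)}(Z^{(n)})=Z^{(0)}$ almost surely.

(c) $\mathrm E(Z^{(0)}-h(Z^{(0)}))^2$ has a unique minimizer $q$ over $h\in\mathcal H$.

Part (c) is automatic when $K=K_0$ and $\mathcal Z^{(0)}\subset\mathcal M$, with $q$ the identity. In general it says exactly that Wiemann's approximate optimal instrument is well defined, and then
$$m_K^{(n)}\equiv\operatorname*{arg\,min}_{m\in\mathcal C_n}\mathrm E\big(Z^{(0)}-m(Z^{(n)})\big)^2=q\circ m_0^{(n)}.\tag{1}$$

To verify this, note that each $h\in\mathcal H$ gives a function $h\circ m_0^{(n)}\in\mathcal C_n$ with the same loss. Conversely, given $m\in\mathcal C_n$, choose for each type $s$ a category $z_s$ of that type minimizing $|s-m(z)|$. The map $s\mapsto m(z_s)$ lies in $\mathcal H$ and has no larger loss than $m$. The two problems thus have the same minimum. If $m$ attains it, $|s-m(z)|$ must be constant over the categories of type $s$, so any of them can serve as $z_s$. Under (c), this forces $m=q\circ m_0^{(n)}$.

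## 3 Asymptotic Theory

This section adds the controls and states the theorem. Let $\theta_0\equiv(\tau_0,\beta_0^\top)^\top$ and $V\equiv D-Z^{(0)}-X^\top\pi_0$, with coefficients as in the following model.

**Assumption 3.**

(a) $Y=D\tau_0+X^\top\beta_0+U$ with $\mathrm E[U\mid X,Z^{(0)}]=0$.

(b) $\mathrm E[D\mid X,Z^{(0)}]=Z^{(0)}+X^\top\pi_0$.

(c) $\mathrm E[V\mid Z^{(n)}]=0$ for every $n$.

Given (b), part (c) follows from the condition $\mathrm E[D\mid X,Z^{(n)}]=\mathrm E[D\mid X,Z^{(0)}]$ of Wiemann (2026).

For a preliminary estimator $\hat\pi$, let $\hat m_K^{(n)}$ be any measurable solution of
$$\min_{m\in\mathcal C_n}\ \mathbb E_n\big(D-X^\top\hat\pi-m(Z^{(n)})\big)^2.\tag{2}$$
The estimated and oracle instruments are
$$\hat F_K\equiv\begin{pmatrix}\hat m_K^{(n)}(Z^{(n)})+X^\top\hat\pi\\ X\end{pmatrix},\qquad 
F_K\equiv\begin{pmatrix}m_K^{(n)}(Z^{(n)})+X^\top\pi_0\\ X\end{pmatrix},$$
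and the CIV and oracle estimators are
$$\hat\theta^K\equiv(\mathbb E_n\hat F_KW^\top)^{-1}\mathbb E_n\hat F_KY,\qquad 
\tilde\theta^K\equiv(\mathbb E_nF_KW^\top)^{-1}\mathbb E_nF_KY .$$
A separate second stage intercept, as in Wiemann (2026), is accommodated by appending $1$ to $X$ and $0$ to both $\pi_0$ and $\hat\pi$.

The remaining assumptions concern tails, moments, and sampling.

**Assumption 4.** For each $\xi\in\{V,X_1,\dots,X_J\}$ there are $b_1,b_2>0$ such that, for all $n$ and $v>0$,
$$\Pr(|\xi|>v\mid Z^{(n)})\le\exp\{1-(v/b_1)^{b_2}\}\quad\text{almost surely.}$$

**Assumption 5.**

(a) $\mathrm EU^4<\infty$.

(b) $\mathcal Z^{(0)}\subset\mathcal M$.

(c) $\|\hat\pi-\pi_0\|=O_p(n^{-1/2})$.

(d) For each $n$, the $n$ observations are i.i.d.

**Theorem 1 (Wiemann).** *Suppose Assumptions 1–5 hold, $K\le K_0$, and $\mathrm EF_KW^\top$ is non-singular. With $\hat U\equiv Y-W^\top\hat\theta^K$, define*
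$$\Sigma_K\equiv\mathrm E[F_KW^\top]^{-1}\,\mathrm E[U^2F_KF_K^\top]\,\mathrm E[WF_K^\top]^{-1},$$
$$\hat\Sigma_K\equiv\mathbb E_n[\hat F_KW^\top]^{-1}\,\mathbb E_n[\hat U^2\hat F_K\hat F_K^\top]\,\mathbb E_n[W\hat F_K^\top]^{-1}.$$
*Then*
$$\sqrt n(\hat\theta^K-\tilde\theta^K)\overset p\to0,\qquad \sqrt n(\hat\theta^K-\theta_0)\overset d\to N(0,\Sigma_K),\qquad\hat\Sigma_K\overset p\to\Sigma_K .$$
*In particular, whenever $\Sigma_K^{-1/2}$ exists,*
$$\sqrt n\,\Sigma_K^{-1/2}(\hat\theta^K-\theta_0)\overset d\to N(0,I_{J+1}),$$
*and the same holds with $\hat\Sigma_K$ in place of $\Sigma_K$.*

*Proof.* See Appendices A.1–A.3.

**Corollary 1 (Wiemann).** *Suppose also that $K=K_0$ and $\mathrm E[U^2\mid X,Z^{(0)}]=\sigma^2>0$, and let $W^*\equiv\mathrm E[W\mid X,Z^{(0)}]$. Then $\Sigma_{K_0}=\sigma^2\mathrm E[W^*W^{*\top}]^{-1}$, which is the semiparametric efficiency bound.*

*Proof.* See Appendix A.4.

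The proof uses less than Assumption 4. It suffices that $\mathrm E\|X\|^4<\infty$ and that $\mathrm E[V^{2r}\mid Z^{(n)}]$ is uniformly bounded for one integer $r>1/\lambda$.

## 4 The Role of the Assumptions

This section shows that none of the three conditions singled out in the introduction can be omitted. It is not used in the proof. Each example has no controls, takes $K=2$ and $Y=D\theta_0+U$, and satisfies every hypothesis of Theorem 1 except the one under discussion. Write $S\equiv Z^{(0)}$ and $\hat m\equiv\hat m_2^{(n)}(Z^{(n)})$.

The first two examples share a calculation. Let $S$ and $V$ be independent and uniform on $\{-1,1\}$ and $\{-3,3\}$, and put $D=S+V$, $U=V$, and $\mathcal M=[-4,4]$. Suppose that the minimum in (2) is at most $1+o_p(1)$. Since $\hat m$ equals the sample mean of $D$ on each cluster,
$$\mathbb E_n\hat mD=\|\hat m\|_n^2=\|D\|_n^2-\|D-\hat m\|_n^2\ge9-o_p(1).$$
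CIV is then inconsistent, because Cauchy–Schwarz gives
$$\hat\theta^2-\theta_0=\frac{\mathbb E_n\hat m(D-S)}{\mathbb E_n\hat mD}\ge1-\frac1{\|\hat m\|_n}\ge\frac23-o_p(1).\tag{3}$$

*Mean zero within categories.* Take $Z^{(n)}=(S,V)$, which violates only Assumption 3(c). The feasible fit $m(Z^{(n)})=V$ has loss one, so (3) holds.

*Uniformity.* Take $Z^{(n)}=(S,T_n)$ with $T_n$ independent of $(S,V)$. Let $T_n$ put mass $n^{-1/2}$ on each of $1,\dots,\lfloor n^{1/4}\rfloor$ and spread the remaining mass equally over the next $n^3$ integers. Every fixed category $z$ satisfies $n^{1/2}\Pr(Z^{(n)}=z)\to1/2$. The rate condition of Wiemann (2023) therefore holds if it is read category by category.

However, a given observation shares its category with another with probability at most $n^{-1/4}+n^{-2}$. Assign the value $V_i$ to a category containing only observation $i$, and the value $3$ to all other categories. This fit is feasible and has loss $1+o_p(1)$, so (3) holds again.

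*Uniqueness.* Let $S$ be uniform on $\{-1,0,1\}$ and $\mathcal M=[-1,1]$. As Wiemann (2026) notes, both $(-1,\frac12,\frac12)$ and $(-\frac12,-\frac12,1)$ are then population minimizers. Take $Z^{(n)}=D=S$ and $U=\mathbb 1\{S=1\}\xi$, with $\xi$ an independent standard normal variable.

If $N_s$ counts the observations of type $s$, pooling $s$ and $t$ gives a sum of squares $(s-t)^2N_sN_t/(N_s+N_t)$. With probability approaching one, $K$CMeans therefore pools $0$ with the less frequent of $\pm1$, and each choice has limiting probability $1/2$. Given the instruments, $\sqrt n(\hat\theta^2-\theta_0)$ is centered normal with variance
$$\mathbb E_n[\hat m^2\mathbb 1\{S=1\}]/(\mathbb E_n\hat mD)^2,$$
which approaches $1/3$ under one choice and $4/3$ under the other. The limit is an equal mixture of $N(0,1/3)$ and $N(0,4/3)$, which is not normal.

## 5 Conclusion

The asymptotic theory of CIV follows from one property of the first stage: with probability approaching one, $K$CMeans gives the same fitted value to all observations of the same type, and these $K_0$ values are consistent. Uniform accuracy of the category means and a count of the available values establish this property, whether or not $K$ is under-specified. Normality and consistency of the standard errors then follow as they do with finitely many instruments.

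## Appendix A: Proofs

The proof has four parts. The first treats the first stage, the second derives the limit distribution, the third treats the covariance estimator, and the fourth proves the corollary. The hypotheses of Theorem 1 are in force throughout.

**Notation.** Write $S\equiv Z^{(0)}$, $Z\equiv Z^{(n)}$, $\hat m\equiv\hat m_K^{(n)}$, and $p_z\equiv\Pr(Z=z)$. Integrating the tail bound in Assumption 4 shows that, for each $k$, $\mathrm E[|V|^k\mid Z=z]$ is bounded uniformly in $z$ and $n$. It also shows that $X$, and hence $W$, has finite fourth moments.

### A.1 Convergence of $\hat m_K$

Let $R_i$ be the average of $D_j-X_j^\top\hat\pi$ over the observations $j$ with $Z_j=Z_i$.

**Lemma 1.** $\varepsilon_n\equiv\max_{i\le n}|R_i-S_i|=o_p(1)$.

*Proof.* Since $S$ is constant within categories,
$$R_i-S_i=\bar V_{Z_i}-\bar X_{Z_i}^\top(\hat\pi-\pi_0),$$
where bars denote category averages. For every $i$, the last term is at most $(n\mathbb E_n\|X\|^4)^{1/4}\|\hat\pi-\pi_0\|=O_p(n^{-1/4})$ in absolute value. It remains to bound $\bar V_z$ over the observed categories.

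Fix $t>0$ and an integer $r>1/\lambda$, and take $n$ so large that $np_z\ge an^\lambda\ge1$ for all $z$. There are then at most $n$ categories. Below, $C$ denotes constants that do not depend on $z$ or $n$. For a given $z$, the variables
$$\xi_i\equiv\mathbb 1\{Z_i=z\}(V_i-t)+tp_z$$
are i.i.d., have mean zero by Assumption 3(c), and satisfy $\mathrm E|\xi_i|^k\le Cp_z$ for $2\le k\le2r$.

In the expansion of $\mathrm E(\sum_i\xi_i)^{2r}$, a term vanishes unless each of its indices appears at least twice. A surviving term thus has $\ell\le r$ distinct indices. There are at most $Cn^\ell$ such terms, each at most $Cp_z^\ell$ in absolute value. Hence $\mathrm E(\sum_i\xi_i)^{2r}\le C(np_z)^r$, and Markov's inequality gives
$$\Pr(z\text{ is observed and }\bar V_z>t)=\Pr\Big(\sum_i\xi_i>tnp_z\Big)\le C(np_z)^{-r}\le Cn^{-\lambda r}.$$
The same bound holds for $-V$. Summing over categories yields $\Pr(\max_i|\bar V_{Z_i}|>t)\le Cn^{1-\lambda r}\to0$. ∎

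**Lemma 2.** *There are random $\hat h\in\mathcal H$ with $\hat h\overset p\to q$ such that, with probability approaching one,*
$$\hat m(Z_i)=\hat h(S_i)\quad\text{for all }i\le n.$$

*Proof.* The criterion in (2) equals $\|R-m(Z)\|_n^2$ plus a within-category term that does not involve $m$. Thus $\hat m$ minimizes $\|R-m(Z)\|_n$ over $\mathcal C_n$. In particular,
$$|R_i-\hat m(Z_i)|\le|R_i-\hat m(Z_j)|\quad\text{for all }i,j,\tag{4}$$
since otherwise giving category $Z_i$ the value $\hat m(Z_j)$ would improve the fit.

*Step 1: choose the worst representatives.* With probability approaching one, all $K_0$ types occur in the sample. Work on this event, and set $\hat h=q$ off it. Among the observations of type $s$, let $i_s$ be the first that maximizes $|\hat m(Z_i)-q(s)|$, and put $\hat h(s)\equiv\hat m(Z_{i_s})$. Every value of $\hat h$ is a value of $\hat m$, so $\hat h\in\mathcal H$. By construction,
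$$\max_{i\le n}|\hat m(Z_i)-q(S_i)|=\max_s|\hat h(s)-q(s)|.\tag{5}$$

*Step 2: the representatives converge.* Let $j$ be an observation of type $s$, and let $i=i_s$. Both $R_i$ and $R_j$ are within $\varepsilon_n$ of $s$, so (4) gives
$$|s-\hat h(s)|\le|R_i-\hat m(Z_i)|+\varepsilon_n\le|R_i-\hat m(Z_j)|+\varepsilon_n\le|R_j-\hat m(Z_j)|+3\varepsilon_n .$$
Take empirical norms over $j$, and then compare $\hat m$ with the feasible function $q\circ m_0^{(n)}$:
$$\|S-\hat h(S)\|_n\le\|R-\hat m(Z)\|_n+3\varepsilon_n\le\|R-q(S)\|_n+3\varepsilon_n\le\|S-q(S)\|_n+4\varepsilon_n.\tag{6}$$

Let $L(h)\equiv(\mathrm E(S-h(S))^2)^{1/2}$. The sample frequencies of the $K_0$ types converge and $\mathcal M$ is bounded, so $\|S-h(S)\|_n\overset p\to L(h)$ uniformly over $\mathcal H$. By (6) and Lemma 1, $L(\hat h)\le L(q)+o_p(1)$. Since $q$ is the unique minimizer of the continuous function $L$ on the compact set $\mathcal H\subset\mathbb R^{K_0}$, it follows that $\hat h\overset p\to q$.

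*Step 3: count the values.* The function $q$ takes exactly $K$ values. If it took fewer, then $q(s)\ne s$ for some $s$, because $K\le K_0$. Resetting $q(s)$ to $s\in\mathcal M$ would lower $L$ without leaving $\mathcal H$, a contradiction.

Fix disjoint open intervals around the $K$ values of $q$. By (5) and Step 2, with probability approaching one every $\hat m(Z_i)$ lies in the interval around $q(S_i)$. As all types occur, each of the $K$ intervals then contains a value of $\hat m$. As $\hat m$ has at most $K$ values, each contains exactly one. Both $\hat m(Z_i)$ and $\hat h(S_i)$ are values of $\hat m$ in the interval around $q(S_i)$, so they are equal. ∎

### A.2 Asymptotic Distribution of $\hat\theta^K$

Let $G\in\mathbb R^{K_0+J}$ stack the type indicators $\mathbb 1\{S=s\}$ and the controls $X$. The law of $(G,W,U)$ does not depend on $n$ and has finite fourth moments, and $\mathrm EGU=0$ by Assumption 3(a). Regarding $q$ and $\hat h$ as vectors in $\mathbb R^{K_0}$, define
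$$A\equiv\begin{pmatrix}q^\top&\pi_0^\top\\0&I_J\end{pmatrix},\qquad\hat A\equiv\begin{pmatrix}\hat h^\top&\hat\pi^\top\\0&I_J\end{pmatrix}.$$
By (1), $F_K=AG$. By Lemma 2 and Assumption 5(c), $\hat A\overset p\to A$, and with probability approaching one $\hat F_K=\hat AG$ at every observation. We may therefore replace $\hat F_K$ by $\hat AG$ without changing any limit in probability or in distribution.

The law of large numbers and the central limit theorem give
$$\mathbb E_n\hat F_KW^\top=\hat A\,\mathbb E_nGW^\top\overset p\to\mathrm EF_KW^\top,\qquad 
\sqrt n\,\mathbb E_n\hat F_KU=\hat A\,\mathbb G_nGU=\mathbb G_nF_KU+o_p(1).\tag{7}$$
Since $Y=W^\top\theta_0+U$ and $\mathrm EF_KW^\top$ is non-singular,
$$\sqrt n(\hat\theta^K-\theta_0)=\mathrm E[F_KW^\top]^{-1}\mathbb G_nF_KU+o_p(1)\overset d\to N(0,\Sigma_K).$$
Putting $A$ in place of $\hat A$ gives the same expansion for $\tilde\theta^K$, so $\sqrt n(\hat\theta^K-\tilde\theta^K)=o_p(1)$.

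### A.3 Consistency of $\hat\Sigma_K$

Let $\delta\equiv\hat\theta^K-\theta_0=o_p(1)$, so that $\hat U=U-W^\top\delta$. Then
$$\big\|\mathbb E_n(\hat U^2-U^2)GG^\top\big\|\le2\|\delta\|\,\mathbb E_n|U|\|W\|\|G\|^2+\|\delta\|^2\,\mathbb E_n\|W\|^2\|G\|^2=o_p(1),$$
because both averages on the right have fixed, finite expectations by Hölder's inequality. Hence
$$\mathbb E_n\hat U^2\hat F_K\hat F_K^\top=\hat A\,\mathbb E_n[\hat U^2GG^\top]\,\hat A^\top\overset p\to A\,\mathrm E[U^2GG^\top]\,A^\top=\mathrm EU^2F_KF_K^\top .$$
Together with (7), this gives $\hat\Sigma_K\overset p\to\Sigma_K$. The two standardized limits follow from Slutsky's theorem, which completes the proof of Theorem 1. ∎

### A.4 Semiparametric Efficiency of $\hat\theta^{K_0}$

For $K=K_0$ the map $q$ is the identity, so $F_{K_0}=W^*$ by Assumption 3(b). Conditioning on $(X,S)$ gives
$$\mathrm EF_{K_0}W^\top=\mathrm EW^*W^{*\top},\qquad \mathrm EU^2F_{K_0}F_{K_0}^\top=\sigma^2\,\mathrm EW^*W^{*\top}.$$
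Thus $\Sigma_{K_0}=\sigma^2\mathrm E[W^*W^{*\top}]^{-1}$. Chamberlain (1987) shows that the efficiency bound under the restriction $\mathrm E[Y-W^\top\theta_0\mid X,S]=0$ is
$$\Big(\mathrm E\big[W^*W^{*\top}/\,\mathrm E[U^2\mid X,S]\big]\Big)^{-1}.$$
Under homoskedasticity the two matrices coincide, which proves Corollary 1. ∎
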